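# Multilevel Optimal Transport: Exact Solutions in Almost-Linear Time for Every Convex Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic multilevel algorithm that solves the optimal transport problem between two histograms on an $n$-point grid of fixed dimension in time $n^{1+o(1)}$. The cost may be any convex function of the displacement and may take the value $+\infty$. For polynomially bounded integer data, the plan and the Kantorovich potentials are exact. No smoothness or strict convexity is assumed, and the bound is uniform in the cost. In the same time we obtain the Wasserstein-1 distance for every norm to any inverse-polynomial accuracy, and the Wasserstein-$\infty$ distance exactly.

## 1. Introduction

Optimal transport (OT) is a standard way to compare images and other histograms. Two histograms on a grid with $n=(N+1)^d$ points are described by $2n$ numbers, but the transport problem between them has $n^2$ unknowns. A basic question is whether it can be solved in about the time needed to read the input.

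Most earlier methods exploit a particular cost.

- Ling and Okada [14] and Bassetti et al. [4] reduced the Wasserstein-1 distance to minimum-cost flow. Their networks have $O(n)$ arcs for the $\ell_1$ and $\ell_\infty$ norms, so the flow algorithms of [6, 8] settle these two cases. For the Euclidean norm, the exact network of [4] has order $n^2$ arcs.
- Auricchio et al. [2] used the separability of the squared Euclidean cost. Jacobs and Phillips [11] deduced an exact $N^{d+1+o(1)}$ algorithm.
- Khesin et al. [12] and Fox and Lu [9] approximate the Euclidean Wasserstein-1 distance in near-linear time, with polynomial dependence on the accuracy.
- Cabello et al. [7] solve planar Euclidean bottleneck matching, the unit-mass case of the Wasserstein-$\infty$ distance, in time $O(n^{4/3+\epsilon})$.

For a general convex cost, we know of no published exact bound below the $n^{2+o(1)}$ given by the complete bipartite network.

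Multilevel methods [15, 17, 20, 21, 23] are much faster in practice than these bounds suggest. Liu, Yin, Li and Chow [15] combine a hierarchy of grids with the primal-dual methods of [10, 13], and observe similar running times for different norms. For $d=2$ they derive the bound $O(N^3\log N)$, at an accuracy comparable to the discretization error. Their analysis assumes that the discrete solutions are uniformly bounded and are close on consecutive levels. These assumptions are checked numerically.

**Motivations and our contributions.** The results of [15] suggest that a multilevel method might have almost-linear complexity whatever the ground metric. We prove that such a method exists (Theorem 4.1). It is exact, needs no assumption on the solutions, and covers every convex cost in every fixed dimension.

Costs with flat pieces are the main difficulty. For example, let the cost be zero on a ball and infinite outside. Then a constant fraction of all pairs can be tight, and the boundary of the ball may have to be resolved in any of polynomially many directions at each location.

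We impose coarse dual constraints that are stronger than the true ones, and refine them during a single interior point run. Constraints with a common midpoint share one barrier term. If a cluster of similar constraints takes a noticeable share of the barrier weight, refining it lowers the barrier by enough to pay for the finer level. If no cluster does, convexity shows that the coarse constraints cannot obstruct progress.

Several ingredients come from earlier work.

- Exchanging the targets of two pairs with a common midpoint is the argument behind the injectivity of displacement interpolation [18]. Schmitzer's shielding method [23] uses related exchanges.
- We describe the cost by Macbeath regions [16], as in the theory of cap coverings [1, 3].
- The dual potential reduction scheme, its power barrier and its data structure are due to van den Brand et al. [5], building on [8].
- Soft maxima are standard in packing algorithms [22], and adding and dropping constraints during a barrier method appears in Vaidya's work [24].

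Our contribution is the hierarchy, its barrier and refinement rule, and Lemmas 4.3–4.6. The result is asymptotic, and we report no implementation.

Section 2 states the problem. Section 3 describes the algorithm, and Section 4 proves the complexity bound. Section 5 concludes. Two appendices contain geometric estimates and the treatment of rounding.

## 2. Problem description

### 2.1. Problem settings

We rescale the grid to $\Omega_N=\{0,\dots,N\}^d$ and put $n=|\Omega_N|$. Fix a constant $C_0\ge1$. The histograms $\rho^0,\rho^1:\Omega_N\to\mathbb Z_{\ge0}$ have the same total mass $\mathfrak m$, with $1\le\mathfrak m\le n^{C_0}$.

The cost is a table
$$c:\{-N,\dots,N\}^d\to(\mathbb Z\cap[0,n^{C_0}])\cup\{+\infty\},$$
not identically infinite. It is *convex*: $c(v)\le\sum_it_ic(v_i)$ whenever $v=\sum_it_iv_i$ is a convex combination of points of the table. The restriction of any convex function on $\mathbb R^d$ has this property.

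The transport problem is
$$\mathrm{OPT}=\min\Big\{\sum_{x,y}c(y-x)\pi(x,y):\ \pi\ge0\text{ has marginals }\rho^0,\rho^1\Big\}.\tag{2.1}$$
If it is finite, it is an integer and is attained by an integer plan. The dual problem is
$$\max\Big\{\sum_x\phi^0(x)\rho^0(x)-\sum_y\phi^1(y)\rho^1(y):\ \phi^0(x)-\phi^1(y)\le c(y-x)\Big\}.\tag{2.2}$$

All implied constants depend only on $d$ and $C_0$. We assume that $n$ exceeds a constant of the same kind.

### 2.2. Networks

Our networks contain a source copy and a target copy of $\Omega_N$, together with auxiliary vertices. Let $\rho$ equal $\rho^0$ on the sources, $-\rho^1$ on the targets, and zero elsewhere. A potential $\phi$ is a function on all vertices. Its restrictions to the two copies are $\phi^0$ and $\phi^1$.

An arc $e=(v,v')$ of cost $\gamma_e$ has *slack*
$$s_e=\gamma_e-\phi(v)+\phi(v').$$
Maximizing $\langle\rho,\phi\rangle$ subject to nonnegative slacks is dual to the uncapacitated minimum-cost flow problem with supplies $\rho$.

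## 3. Algorithm description

### 3.1. Two recent algorithms

We use two results on graphs as subroutines.

**Theorem A** ([6, Theorem 1.1]). *In a network with $m$ arcs and polynomially bounded integer supplies, capacities and costs, an integer minimum-cost flow can be computed deterministically in time $m^{1+o(1)}$.*

The second is the min-ratio cut data structure. Consider a changing graph with at most $m$ vertices and edges. It has positive capacities $u_e$ with $|\log u_e|\le\operatorname{polylog}m$, a vertex vector $g$ of sum zero, and a potential $\phi$. Write
$$\|\Delta\|_u=\sum_{e=(v,v')}u_e|\Delta(v)-\Delta(v')|.$$

**Theorem B** ([5], deterministic version). *For a threshold $0<\epsilon_0<1$, there is a deterministic data structure with approximation factor $\alpha=m^{o(1)}$ and the following properties.*

1. *One can insert an isolated vertex, insert or delete an edge, transfer an amount of $g$ between two vertices, and read an entry of $\phi$.*
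2. *After each update, it provides numbers $g_S=\langle g,1_S\rangle\le0$ and $u_S\ge\|1_S\|_u$, for an implicitly stored vertex set $S$, such that*
$$\frac{g_S}{u_S}\le\frac1\alpha\min_\Delta\frac{\langle g,\Delta\rangle}{\|\Delta\|_u}.$$
3. *Given $0<t\le1/u_S$, it adds $t1_S$ to $\phi$, up to a constant. It then reports a set of edges. This set includes every edge for which $u_e(\phi(v)-\phi(v'))$ has changed by at least $\epsilon_0$ since the edge was inserted or last reported.*

*For $T$ operations, the total time and the number of reports are at most $(m+T)m^{o(1)}/\epsilon_0$.*

We use the cuts only when the graph is connected. We prescribe the potential of a new vertex by storing an offset for it.

### 3.2. A framework: multilevel blocks

Put
$$\nu=\lceil(\log_2n)^{1/3}\rceil,\qquad M=2^{\nu^2},\qquad\Gamma=2^{(d+2)\nu}.$$
Let $\Pi:\mathbb R^{d+1}\to\mathbb R^d$ delete the last coordinate.

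A *block* $Q=(A,B,D)$ consists of nonempty sets of sources, of targets and of displacements of finite cost. It has base points $x_0\in A$ and $y_0\in B$, and we write $v_0=y_0-x_0$. A pair $(x,y)$ *belongs to* $Q$ if $x\in A$, $y\in B$ and $y-x\in D$. The root $Q_0$, on level $0$, has $A=B=\Omega_N$ and $D=\{c<\infty\}$.

**The frame.** From the set $(A-x_0)\cup(B-y_0)\cup(D-v_0)$, choose a basis $b_1,\dots,b_k$ of its span. Choose each vector to be farthest from the span of its predecessors.

Choose an affine function $f(v)=\langle\xi,v\rangle+f(0)$ and the smallest $\tau\ge0$ such that $0\le c-f\le\tau$ on $D$. We take a basic solution of this linear program, so its numerators and denominators are $n^{O(1)}$. Define
$$P=\Big\{(v,\langle\xi,v\rangle+t_0\tau):\ v=\sum_{i=1}^kt_ib_i,\ \ |t_0|,\dots,|t_k|\le1\Big\},\qquad E=P/M.$$
The *size* of the block is $V(Q)=\#(\mathbb Z^d\cap\Pi P)$.

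We write $|\cdot|$ for volume in the span of $P$. If $\tau=0$, this means the $k$-dimensional volume of the projection. In dimension zero a point has volume one.

**The coarse grid.** Partition $A$ into *cells* according to the integers $\lfloor Mt_i\rfloor$, where $x-x_0=\sum t_ib_i$. Partition $B$ in the same way. Choose a point $x_I$ in each source cell $I$ and a point $y_J$ in each target cell $J$. Then $I\subset x_I+\Pi E$ and $J\subset y_J+\Pi E$.

Partition $\hat D=\{(v,c(v)):v\in D\}$ similarly, using also the coordinate $t_0$ when $\tau>0$. Let $K$ be the convex hull of one point from each part. Thus $K\subset\operatorname{conv}\hat D$ and $\hat D\subset K+E$. Put
$$K^+=K+(4^\nu+3)E,\qquad\mathcal M(u)=\{\chi:\ u+\chi\in K^+,\ u-\chi\in K^+\}\quad(u\in K^+).$$
The symmetric convex set $\mathcal M(u)$ is the Macbeath region at $u$, translated to the origin.

**Links.** Consider a quadruple $p=(I,J,\theta,j)$ with $\theta\in(\tau/M)\mathbb Z$ and $j\in\mathbb Z_{\ge0}$. Write
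$$x_p=x_I,\qquad y_p=y_J,\qquad\hat p=(y_J-x_I,\ f(y_J-x_I)+\theta),\qquad\mathcal M_p=\mathcal M(\hat p).$$
We call $p$ a *link of rank $j$* if $\hat p\in K^+$ and
$$\mathcal M_p\supset4^{\nu-j}E,\qquad|\mathcal M_p|\ge\Gamma^j|E|.\tag{3.1}$$
The link is *safe* if $\hat p+2E\subset K$. Its *footprint* is
$$Z_p=\mathbb Z^d\cap\big(x_p+y_p+\tfrac12\Pi\mathcal M_p\big).$$
We say that $p$ *occupies the site* $(j,z)$ for each $z\in Z_p$. Sites of different blocks are distinct.

**The network of a block.** Suppose $Q$ is the $i$-th block created, and let $\eta>0$ be the tolerance of Section 3.5. Each cell becomes a vertex. The arcs are:

- point arcs $x\to I$ of cost $-\langle\xi,x\rangle$, for $x\in I$;
- point arcs $J\to y$ of cost $\langle\xi,y\rangle$, for $y\in J$;
- an arc $I\to J$ of cost $f(0)+\theta+3i\eta$ for each link $(I,J,\theta,j)$.

A path $x\to I\to J\to y$ therefore has cost
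$$f(y-x)+\theta+3i\eta.\tag{3.2}$$

There is also one anchor vertex $o$, and we normalize $\phi(o)=0$. It is joined in both directions to every grid vertex at cost $U$, and to every cell at cost $3U$.

### 3.3. Cross-level refinement

Put $\lambda_j=8^{\nu-j}\Gamma^2$. A link $r$ *covers* a link $p$ of rank $j$ in the same block if
$$\mathcal M_p\subset\lambda_j\mathcal M_r,\qquad\hat p-\hat r\in\lambda_j\mathcal M_r,\qquad x_p-x_r\in\lambda_j\Pi\mathcal M_r.\tag{3.3}$$
Every link covers itself.

The *child* of an unsafe link $r$ is the block $Q_r$ on the next level with base points $x_r,y_r$ and
$$A_r=A\cap(x_r+3\lambda_0\Pi\mathcal M_r),\quad B_r=B\cap(y_r+3\lambda_0\Pi\mathcal M_r),\quad\hat D_r=\hat D\cap(\hat r+3\lambda_0\mathcal M_r).$$
There is no child if $\hat D_r$ is empty. Appendix A proves the following properties.

**Lemma 3.1.** *Let $Q$ be a block.*

1. *Its links have rank less than $\nu$, number at most $M^{2d+2}$, and occupy $O(\nu V(Q))$ sites. Also $\#A+\#B+\#D=O(V(Q))$ and $V(Q)=O(n)$.*
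2. *If $(I,J,\theta,j)$ is safe, then $c(y-x)\le f(y-x)+\theta$ on $I\times J$.*
3. *Each pair $(x,y)$ belonging to $Q$ has a designated link $(I,J,\theta,0)$ with $x\in I$, $y\in J$ and $f(y-x)+\theta\le c(y-x)$. If an unsafe link $r$ covers it, then $(x,y)$ belongs to $Q_r$.*
4. *Every child satisfies $V(Q_r)\le2^{O(\nu)}\#Z_r$.*
5. *All descendants of the root lie on levels $0,\dots,L$, where $L=O(\nu)$.*
6. *The frame, links, safety tests, footprints, covering relation and children of $Q$ can be computed in time $M^{O(1)}V(Q)$.*

Initially all links of a block are *alive*. To *open* an unsafe link $r$, we kill all links that it covers and apply Algorithm 1 to its child, if there is one. Killed links leave the network permanently. Blocks are never removed.

> **Algorithm 1: creating a block.**
>
> 1. Build its network, and set
> $$\phi(I)=\max_{x\in I}\big(\phi^0(x)+\langle\xi,x\rangle\big)+\eta,\qquad\phi(J)=\min_{y\in J}\big(\phi^1(y)+\langle\xi,y\rangle\big)-\eta.$$
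> 2. While some alive link of the block has slack less than $\eta$, open such a link of largest rank.
> 3. Mark the block for refreshing.

### 3.4. The iteration

Let $\beta_e=V(Q)$ for a link of $Q$, and $\beta_e=1$ for every other arc. The barrier is
$$\Psi=\sum_e\beta_es_e^{-1/a}+\sum_Q\frac{\omega_{l(Q)}}a\sum_{\text{sites }(j,z)\text{ of }Q}\ln\Sigma_{j,z},\qquad\Sigma_{j,z}=1+\sum_p\Big(\frac{8^a}{s_p}\Big)^a.\tag{3.4}$$
Here $l(Q)$ is the level of $Q$. The first sum is over the current arcs, and the last is over the alive links occupying the site.

The *weight* of an arc is $w_e=-s_e\,\partial\Psi/\partial s_e$. For an alive link $p$ of rank $j$ on level $l$,
$$w_p=\frac{V(Q)}as_p^{-1/a}+\omega_l\sum_{z\in Z_p}\frac{(8^a/s_p)^a}{\Sigma_{j,z}}.\tag{3.5}$$
We call the last fraction the *share* of $p$ at the site. Let $\mathcal C(r)$ be the set of alive links covered by $r$. An unsafe link $r$ is *heavy* if
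$$w(\mathcal C(r))\ge\delta\,\omega_l\,\#Z_r.\tag{3.6}$$

The alive links of a block form one *group*, and each other arc is a group by itself. To *refresh* a group, we do three things.

1. Read its current slacks.
2. In a block, open heavy links one at a time, recomputing the weights each time, until none is heavy.
3. Store the slacks and weights as $\bar s_e,\bar w_e$, and give the arcs the capacities $u_e=\bar w_e/\bar s_e$ in Theorem B.

For a target value $F$, put
$$G=F-\langle\rho,\phi\rangle,\qquad\Phi=\Lambda\ln G+\Psi.$$
Let $\bar G$ be the stored value of $G$, and let $\Delta s_e$ be the change of slack caused by adding $\Delta$ to $\phi$. The data structure holds the approximate gradient $g$ of $\Phi$ defined by
$$\langle g,\Delta\rangle=-\frac\Lambda{\bar G}\langle\rho,\Delta\rangle-\sum_eu_e\,\Delta s_e.\tag{3.7}$$

> **Algorithm 2: multilevel test of a value $F\in[0,n^{2C_0}+1]$.**
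>
> Set $\phi=0$ on the grid vertices and create the root. Then repeat the following.
>
> 1. Refresh all new or marked groups, including those created in doing so.
> 2. In the first iteration, and every $\Lambda$ iterations afterwards, set $\bar G=G$. If $\bar G\le\varepsilon$, return $\phi^0,\phi^1$.
> 3. Obtain $g_S,u_S$. If $g_S/u_S>-\kappa$, return the network of point arcs and alive safe links.
> 4. Add $t1_S$ to $\phi$, where $t$ is the power of two with $\zeta/2<t|g_S|\le\zeta$.
> 5. Read the slack of each reported arc. If $|s_e-\bar s_e|\ge\sigma\bar s_e$, mark its group.

### 3.5. Parameter choices

The parameters are chosen in the following order.

- $\varepsilon=n^{-\lceil C_0\rceil-1}/100$, $\eta=\varepsilon/(3n^2)$ and $\delta=12^{-\nu}/64$.
- $U=n^{O(1)}$ exceeds $n^{2C_0}+1$. It also exceeds ten times the absolute cost of any point arc or link with $i\le n^2$.
- $a=O(\log n)$ is an integer with $2^a\ge\max\{14U,1/\eta,4M^{2d+2}\}$ and $a\ge8(1+\ln(2U/\varepsilon))$.
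- $\Xi=2^{C\nu}$ for a sufficiently large integer constant $C$. In particular, $\Xi\ge2a/\delta$, a block has at most $\Xi V(Q)$ sites, and $V(Q_r)\le\Xi\#Z_r$.
- $\omega_l=M^{2d+2}\Xi^{4(L-l)}$ and $\Lambda=3\Xi\omega_0V(Q_0)$. Thus $n\le\Lambda\le2^{O(\nu^2)}n$.
- We apply Theorem B with $m=2^{O(\nu^2)}n$, the bound on the network proved below. We put $\kappa=1/(4\alpha)$, $\sigma=\kappa/(100a)$, $\zeta=\kappa\sigma/(4a)$ and $\epsilon_0=\sigma/(2a)$.

We will show that fewer than $n^2$ blocks are created. While all slacks are positive, the anchor arcs then give
$$s_e\le7U\le2^{a-1},\qquad w_e\ge\frac{\beta_e}{2a},\qquad\sum_ew_e\le\frac\Psi a.\tag{3.8}$$
For the last inequality, each power term of $\Psi$ equals $a$ times its contribution to the weights. A site with an alive link contributes at most $\omega_l$ to the weights and at least $\omega_l\ln4^a\ge a\omega_l$ to $\Psi$.

## 4. Analysis of computational costs

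**Theorem 4.1.** *Fix $d$ and $C_0$. There is a deterministic algorithm that runs in time $n^{1+o(1)}$ on every instance of Section 2.1. It either finds that $\mathrm{OPT}=+\infty$, or returns an optimal integer plan for (2.1) and optimal integer potentials for (2.2).*

The plan is returned as the list of its nonzero entries. The $o(1)$ term does not depend on the cost or the histograms.

**Corollary 4.2.** *The following can be computed deterministically in time $n^{1+o(1)}$.*

1. *For a real convex cost with $|c|\le n^{C_0}$: a plan and feasible potentials whose duality gap is at most $n^{-C_0}$.*
2. *For a norm whose values on nonzero grid displacements lie in $[n^{-C_0},n^{C_0}]$: a Wasserstein-1 plan and a 1-Lipschitz potential on $\Omega_N$ whose duality gap is at most $n^{-C_0}$.*
3. *For any norm: the exact Wasserstein-$\infty$ distance and an optimal plan.*

*In (1) and (2), each cost is assumed computable to inverse-polynomial accuracy in time $n^{o(1)}$. In (3), the norms of two displacements are assumed comparable in that time.*

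### 4.1. Crossing links

Two links $p,p'$ of rank $j$ in one block *cross* if the block has links $q_+,q_-$ of rank $j+1$, alive or not, with two properties:

- $s_{q_+}+s_{q_-}=s_p+s_{p'}$ for every potential;
- any link that covers $q_+$ or $q_-$ covers both $p$ and $p'$.

**Lemma 4.3.** *If two links occupy a common site, then either each covers the other, or they cross.*

Exchanging the targets of two links need not produce safe links, because the average of two boundary points of $K$ may lie on the boundary. The lemma shows that, for dissimilar links, the exchange raises the rank. This can happen fewer than $\nu$ times.

*Proof.* We may assume $\dim P\ge1$. Convexity of $K^+$ gives
$$\mathcal M\big(\tfrac{u+u'}2\big)\supset\tfrac12\big(\mathcal M(u)+\mathcal M(u')\big),\qquad\tfrac{u-u'}2\in\mathcal M\big(\tfrac{u+u'}2\big).\tag{4.1}$$
Taking $u'=u+2\chi$, we obtain
$$\mathcal M(u+\chi)\supset\tfrac12\mathcal M(u)\qquad\text{for }\chi\in\tfrac12\mathcal M(u).\tag{4.2}$$

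**Step 1: the exchange.** Let the links be $p=(I,J,\theta,j)$ and $p'=(I',J',\theta',j)$, with cell representatives $x,y$ and $x',y'$. There are $\chi\in\frac12\mathcal M_p$ and $\chi'\in\frac12\mathcal M_{p'}$ with $x+y+\Pi\chi=x'+y'+\Pi\chi'$. Define
$$u_\pm=\tfrac12\big[(\hat p\pm\chi)+(\hat p'\mp\chi')\big].$$
Then $\Pi u_+=y'-x$ and $\Pi u_-=y-x'$. By (4.1), (4.2) and $j<\nu$,
$$\mathcal M(u_\pm)\supset\tfrac14(\mathcal M_p+\mathcal M_{p'})\supset\tfrac124^{\nu-j}E\supset2E.$$
By (4.1), $\hat p\pm\chi-u_\pm\in\mathcal M(u_\pm)$. Since $\chi\in2\mathcal M(u_\pm)$, we get $\hat p-u_\pm\in3\mathcal M(u_\pm)$. The same holds for $\hat p'$.

The heights of $u_+$ and $u_-$ above $f$ sum to $\theta+\theta'$. Move the two points by opposite vertical vectors in $E$ so that their heights $\theta_\pm$ lie in $(\tau/M)\mathbb Z$. If $\tau=0$, no move is needed. Call the new points $\hat q_\pm$.

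By (4.2), $\mathcal M_\pm:=\mathcal M(\hat q_\pm)$ contains $\frac12\mathcal M(u_\pm)$. Hence, for both signs,
$$\begin{gathered}4^{\nu-j-1}E\subset\mathcal M_\pm,\qquad\mathcal M_p,\ \mathcal M_{p'}\subset8\mathcal M_\pm,\\ \hat p-\hat q_\pm,\ \hat p'-\hat q_\pm\in7\mathcal M_\pm,\qquad x'-x\in7\Pi\mathcal M_\pm.\end{gathered}\tag{4.3}$$
The last relation uses $x'-x=\Pi(\hat q_+-\hat p')=\Pi(\hat p-\hat q_-)$.

**Step 2: one volume is small.** Suppose $|\mathcal M_\pm|<\Gamma^{j+1}|E|$ for one sign. This set contains $\frac18\mathcal M_p$, and the ratio of their volumes is at most $8^{d+1}\Gamma$. By (A.2),
$$\mathcal M_\pm\subset O(\Gamma)\mathcal M_p\subset\tfrac1{14}\Gamma^2\mathcal M_p.$$
Now (4.3) and $\lambda_j\ge\Gamma^2$ show that $p$ covers $p'$. By symmetry, $p'$ covers $p$.

**Step 3: both volumes are large.** Otherwise $q_+=(I,J',\theta_+,j+1)$ and $q_-=(I',J,\theta_-,j+1)$ satisfy (3.1). The slack identity follows from $\theta_++\theta_-=\theta+\theta'$. If $r$ covers one of them, then (4.3) and $\lambda_j=8\lambda_{j+1}$ show that $r$ covers $p$ and $p'$. ∎

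### 4.2. Analysis of the refinement

When the $i$-th block is created, we will have $|\phi^0|,|\phi^1|\le U$ and
$$\phi^0(x)-\phi^1(y)\le c(y-x)+3(i-1)\eta\qquad\text{for all }x,y.\tag{4.4}$$
Recursive calls inherit these conditions, since they do not change $\phi^0$ or $\phi^1$.

**Lemma 4.4.** *Suppose a block $Q$ on level $l$ is created under these conditions. Then Algorithm 1 opens only unsafe links, and all new arcs that remain have slack at least $\eta$. Including recursive calls, the increase of $\Psi$ and the total size of the new blocks are both at most $2\Xi\omega_lV(Q)$.*

*Proof.* The new point arcs and anchor arcs have slack at least $\eta$. A link has slack
$$\min_{x\in I,\ y\in J}\big[f(y-x)+\theta+3i\eta-\phi^0(x)+\phi^1(y)\big]-2\eta.$$
For a safe link this is at least $\eta$, by Lemma 3.1(2) and (4.4).

We claim that the links opened in step 2 occupy disjoint sets of sites. Suppose $r$ is opened before $r'$ and they share a site. Since $r'$ is still alive, $r$ does not cover it, so they cross. One of $q_\pm$ then has slack less than $\eta$. Its rank exceeds that of $r'$, so it is dead when $r'$ is chosen. The opened link that killed it also covers $r'$, a contradiction.

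The children therefore have total size at most $\Xi\sum_r\#Z_r\le\Xi^2V(Q)$.

The remaining slacks in $Q$ are at least $2^{-a}$. Its power terms thus sum to $O(M^{2d+2}V(Q))$, and each site contributes $O(a\omega_l)$. Altogether $Q$ contributes $O(a\nu\omega_lV(Q))\le\Xi\omega_lV(Q)$. Summing over generations bounds both quantities in the lemma by
$$\sum_{b\ge0}\Xi\,\omega_{l+b}\,\Xi^{2b}V(Q)\le2\Xi\omega_lV(Q).\qquad∎$$

**Lemma 4.5.** *Under the same conditions, opening a heavy link decreases $\Psi$ by at least the total size of the blocks that it creates.*

*Proof.* Let $r$ be heavy on level $l$. Removing links of total share $t$ from a site lowers its term by
$$-\frac{\omega_l}a\ln(1-t)\ge\frac{\omega_lt}a.$$
Removing a power term lowers $\Psi$ by $a$ times its weight. So killing $\mathcal C(r)$ lowers $\Psi$ by at least
$$w(\mathcal C(r))/a\ge\omega_l\#Z_r/\Xi.$$
By Lemma 4.4, the subsequent increase and the total new size are both at most
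$$2\Xi\omega_{l+1}\cdot\Xi\#Z_r=2\omega_l\#Z_r/\Xi^2.$$
This is at most half of the decrease. ∎

An optimal potential may violate unsafe links. The next lemma shows that, when no link is heavy, these violations are outweighed by the slack that the same potential leaves on other links.

**Lemma 4.6.** *Let a block on level $l$ have slacks $0<s_p\le7U$ on its alive links, and weights (3.5). Suppose $w(\mathcal C(r))\le2\delta\omega_l\#Z_r$ for every unsafe $r$. Let $s^*$ be the slacks of another potential, nonnegative on all alive safe links. Then, summing over alive links,*
$$\sum_pw_p\frac{(s_p^*)_-}{s_p}\le\frac12\sum_pw_p\frac{(s_p^*)_+}{s_p}.$$

*Proof.* Put $\varrho_p=s_p^*/s_p$ and fix $T>0$. Call an alive link of rank $j$ *bad* if $\varrho_p\le-12^{-j}T$. Bad links are unsafe.

Repeatedly select a bad link of largest rank among those not covered by an earlier selection. Let $\mathcal R$ be the selected set. It covers all bad links, so
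$$w\{\varrho\le-T\}\le2\delta\omega_l\sum_{r\in\mathcal R}\#Z_r.\tag{4.5}$$

**Step 1: links crossing a selected link.** Let $r\in\mathcal R$ have rank $j$. Let $p$ be an alive link that crosses $r$ and has $s_p\le2s_r$.

Both $q_\pm$ are alive, since otherwise $r$ would be dead. Their slacks are therefore positive, and each is at most $s_r+s_p\le3s_r$. Neither is bad: a bad link of rank $j+1$ is covered by a link selected before $r$, and that link would cover $r$. Hence
$$s_p^*=s_{q_+}^*+s_{q_-}^*-s_r^*\ge-6\cdot12^{-j-1}Ts_r+12^{-j}Ts_r=\tfrac1212^{-j}Ts_r.$$
It follows that
$$\varrho_p\ge T':=12^{-\nu}T/4.\tag{4.6}$$

**Step 2: disjointness.** Suppose two selected links share a site. The earlier does not cover the later, so they cross by Lemma 4.3. Apply Step 1 with $r$ the one of larger slack. The other then has $\varrho>0$, although it is bad. Thus selected links occupy disjoint sets of sites.

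**Step 3: comparison of weights.** Consider a site occupied by $r\in\mathcal R$. The constant $1$ and the links with $s_p>2s_r$ contribute to $\Sigma_{j,z}$ at most
$$(M^{2d+2}+1)\,2^{-a}(8^a/s_r)^a\le\tfrac12\Sigma_{j,z}.$$
So the links with $s_p\le2s_r$ have total share at least $1/2$. Each of them is either covered by $r$, or crosses $r$ and satisfies (4.6). Summing over the disjoint sites gives
$$w\{\varrho\ge T'\}\ge\sum_{r\in\mathcal R}\Big(\tfrac12\omega_l\#Z_r-w(\mathcal C(r))\Big)\ge\tfrac14\omega_l\sum_{r\in\mathcal R}\#Z_r.$$
With (4.5), this yields
$$w\{\varrho\le-T\}\le8\delta\,w\{\varrho\ge12^{-\nu}T/4\}.$$
Integrate over $T>0$ and use $32\cdot12^\nu\delta=1/2$. ∎

### 4.3. Analysis of Algorithm 2

**Theorem 4.7.** *Algorithm 2 stops in time $n^{1+o(1)}$ with one of two outputs.*

1. *Potentials with $\langle\rho,\phi\rangle\ge F-\varepsilon$ and $\phi^0(x)-\phi^1(y)\le c(y-x)+\varepsilon$ for all $x,y$.*
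2. *A network with $n^{1+o(1)}$ arcs that routes $\rho$ at cost less than $F$, and in which every path from a source $x$ to a target $y$ costs at least $c(y-x)$.*

*Proof.* Steps 1–3 form an induction over the operations of the algorithm. An opening together with its recursive calls counts as one operation. The induction hypothesis is that all slacks are positive, $G>0$, fewer than $n^2$ blocks exist, and $\Phi$ has not increased since the root was completed. If $F\le\varepsilon$, the initial potentials already give output 1, so we assume $F>\varepsilon$.

**Step 1: feasibility.** Every pair of finite cost belongs to the root. If its designated link in a block is dead, the pair belongs to a child, by Lemma 3.1(3). The depth is finite, so its designated link is alive in some block, say the $i$-th. Adding the three positive slacks along the path (3.2) gives
$$\phi^0(x)-\phi^1(y)\le c(y-x)+3i\eta.$$
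This proves (4.4) for all later blocks. For the root, (4.4) follows from $c\ge0$. Since $3n^2\eta=\varepsilon$, we also obtain the inequalities in output 1.

**Step 2: one iteration.** By (3.8) and the choice of $\epsilon_0$, an arc is reported once its slack has moved by $\sigma\bar s_e$ since its last report or refresh. Before each move, therefore, $|s_e/\bar s_e-1|\le2\sigma$.

Let $\Delta=t1_S$ be the move, and put $\zeta'=-\langle g,\Delta\rangle\in(\zeta/2,\zeta]$. The failed stopping test and (3.7) give
$$\|\Delta\|_u\le\frac{\zeta'}\kappa\le\frac\sigma{4a},\qquad\frac\Lambda{\bar G}|\langle\rho,\Delta\rangle|\le\frac{2\zeta'}\kappa\le\sigma.\tag{4.7}$$
By (3.8), $|\Delta s_e|\le\sigma\bar s_e/2$. So $|s_e/\bar s_e-1|\le3\sigma$ along the whole move. Also $|G/\bar G-1|\le\sigma$, because $\bar G$ is reset every $\Lambda$ iterations. In particular, the slacks stay positive and $G\ge\varepsilon/2$.

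By (3.5), the logarithm of $w_e/s_e$ differs from that of $u_e$ by at most $(2a+1)\cdot4\sigma\le0.12\kappa$. Thus $w_e/s_e$ and $\Lambda/G$ are within relative error $\kappa/6$ of their stored values. Using (4.7), the change in $\Phi$ is at most
$$-\zeta'+\frac\kappa6\cdot\frac{3\zeta'}\kappa=-\frac{\zeta'}2\le-\frac\zeta4.$$
Refreshing does not increase $\Phi$, by Lemma 4.5.

**Step 3: global bounds.** By Lemma 4.4, $\Psi\le\Lambda$ when the root is completed. Since $\Psi\ge0$ and $G\ge\varepsilon/2$, both the value of $\Psi$ and the total decrease of $\Phi$ are always at most
$$\Lambda\big(1+\ln(2F/\varepsilon)\big)\le\Lambda a/8.$$
This has four consequences.

- There are at most $\Lambda a/\zeta=n^{1+o(1)}$ moves.
- By Lemmas 4.4 and 4.5, all blocks together have size at most $\Lambda a=2^{O(\nu^2)}n$. A single further opening adds at most $2^{O(\nu^2)}n$. So fewer than $n^2$ blocks ever exist, and the network has $2^{O(\nu^2)}n$ vertices and arcs.
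- By (3.8), $\sum_ew_e\le\Lambda/8$.
- Since $s_e^{-1/a}\le\Psi$, every slack is at least $2^{-O(\log^2n)}$. The capacities therefore lie in the range allowed by Theorem B.

**Step 4: the second output.** Suppose some potential $\phi^*$ has $\langle\rho,\phi^*\rangle\ge F$ and has nonnegative slack on all current arcs other than unsafe links. Put $X=\sum_eu_e(s_e^*)_+$.

The stored slacks of a block come from a single potential, at which no link was heavy. Applying Lemma 4.6 to each block gives $\sum_eu_e(s_e^*)_-\le X/2$. Also $\sum_eu_es_e\le2\sum_ew_e\le\Lambda/4$. For $\Delta=\phi^*-\phi$ we have $\langle\rho,\Delta\rangle\ge G\ge\bar G/2$, and hence
$$\langle g,\Delta\rangle\le-\frac\Lambda2+\frac\Lambda4-\frac X2,\qquad\|\Delta\|_u\le\frac{3X}2+\frac\Lambda4.$$
The ratio is at most $-1/3$, so Theorem B gives $g_S/u_S\le-\kappa$.

Therefore no such $\phi^*$ exists when the algorithm stops in its step 3. By duality, the anchor arcs, point arcs and alive safe links carry an integer flow of cost less than $F$. Decompose it into unit simple paths and cycles.

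A path avoiding $o$ has the form $x\to I\to J\to y$. By Lemma 3.1(2), it costs at least $c(y-x)\ge0$. Any other path or cycle uses two anchor arcs and at most six further arcs, so it costs more than $U>F$. The flow therefore avoids $o$, which proves the claim about output 2.

**Step 5: running time.** Creating and first refreshing all blocks takes time $M^{O(1)}\sum_QV(Q)=n^{1+o(1)}$. A later refresh of $Q$ takes time $M^{O(1)}V(Q)$, apart from the creation of new blocks and the $M^{O(1)}$ updates of the data structure.

Between two refreshes of $Q$, some link of $Q$ moves by at least $\sigma\bar s_e$. It contributes at least $\sigma\bar w_e\ge\sigma V(Q)/(2a)$ to the sum of $\|\Delta\|_u$ over all moves. By (4.7), that sum is $n^{1+o(1)}$. Hence the sum of $V(Q)$ over all refreshes is $n^{1+o(1)}$. The same argument counts the refreshes of single arcs.

Resetting $\bar G$ takes $O(n)$ operations once every $\Lambda\ge n$ moves. Finally, Theorem B bounds the reports and the time spent in the data structure by $n^{1+o(1)}$. ∎

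*Proof of Theorem 4.1.* **Step 1: the value.** Run Algorithm 2 with $F\in\mathbb Z+\frac12$. Output 1 implies $\mathrm{OPT}\ge F-(\mathfrak m+1)\varepsilon$, hence $\mathrm{OPT}>F$ by integrality. Output 2 implies $\mathrm{OPT}<F$. A finite optimum is at most $n^{2C_0}$. So $O(\log n)$ runs determine $\mathrm{OPT}$ or show that it is infinite.

**Step 2: the plan.** The run with $F=\mathrm{OPT}+\frac12$ returns a network. Round its costs up to multiples of $1/(12\mathfrak m)$. Every source-to-target path has three arcs, so this raises the cost of a flow by at most $1/4$.

Apply Theorem A with capacities $\mathfrak m$, and decompose the resulting flow into paths in linear time. We obtain an integer plan of cost less than $\mathrm{OPT}+1$, which is optimal.

**Step 3: the potentials.** The run with $F=\mathrm{OPT}$ must give output 1. All numbers $c(y-x)-\phi^0(x)+\phi^1(y)$ are at least $-\varepsilon$, and their sum against the optimal integer plan is at most $\varepsilon$. On the support of that plan they are therefore at most $(\mathfrak m+1)\varepsilon<1/(4n)$.

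The $2n$ potential values leave a gap of length at least $1/(2n)$ modulo one. Add a common constant so that each is at distance at least $1/(4n)$ from $\mathbb Z$, and round all of them down. The rounded potentials are feasible and are tight on the support of the plan. Hence they are optimal. ∎

*Proof of Corollary 4.2.* (1) Add a constant so that $c\ge0$. For a large $\Theta=n^{O(1)}$, let $\tilde c(v)$ be a nonnegative integer within $1$ of $\Theta c(v)+2\|v\|_2^2$. If $v=\sum t_iv_i$ is a convex combination of lattice points different from $v$, then
$$2\sum t_i\|v_i\|_2^2-2\|v\|_2^2=2\sum t_i\|v_i-v\|_2^2\ge2.$$
This absorbs the rounding, so $\tilde c$ is convex. Moreover, $|\tilde c/\Theta-c|\le(2dN^2+1)/\Theta$. Apply Theorem 4.1 with a larger constant $C_0$, divide the potentials by $\Theta$, and lower $\phi^0$ by this error.

(2) Part (1) gives the plan. Apply it also to $\rho^0+1$ and $\rho^1+1$, with a much smaller inverse-polynomial gap $\varepsilon'$. The Wasserstein-1 distance is unchanged, and some optimal plan leaves a unit mass at every point. Therefore $0\le\phi^1(x)-\phi^0(x)\le\varepsilon'$ for all $x$. It follows that
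$$\phi^0(x)-\phi^0(y)\le\|y-x\|+\varepsilon',\qquad\sum_x\phi^0(x)\big(\rho^0(x)-\rho^1(x)\big)\ge\mathrm{OPT}-\varepsilon'.$$
The function $\phi^0/(1+n^{C_0}\varepsilon')$ is the required potential.

(3) The cost that is $0$ on $\{\|v\|\le R\}$ and $+\infty$ elsewhere is convex. Sort the $O(n)$ displacements by norm, and find the smallest feasible $R$ by binary search. ∎

### 4.4. Summary of complexities

Table 1 compares the bounds. Here "high" means any inverse-polynomial error.

**Table 1.** Running times on a grid of side $N$, for polynomially bounded data.

| Method | Cost | Accuracy | Time |
|---|---|---|---|
| Multilevel primal-dual [15], $d=2$, under assumptions | $\ell_1,\ell_2,\ell_\infty$ | grid error | $O(N^3\log N)$ |
| Sparse flow [4, 6, 14] | $\ell_1,\ell_\infty$ | exact | $N^{d+o(1)}$ |
| Flow [4, 6] | $\ell_2$ | high | $N^{2d+o(1)}$ |
| Separable flow [2, 11] | squared $\ell_2$ | exact | $N^{d+1+o(1)}$ |
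| Bottleneck matching [7], $d=2$ | Euclidean $W_\infty$, unit masses | exact | $O(N^{8/3+\epsilon})$ |
| Complete network [6] | any integer cost | exact | $N^{2d+o(1)}$ |
| **Theorem 4.1** | **any convex integer cost** | **exact** | $N^{d+o(1)}$ |
| **Corollary 4.2** | **$W_1$, any norm** | **high** | $N^{d+o(1)}$ |
| **Corollary 4.2** | **$W_\infty$, any norm** | **exact** | $N^{d+o(1)}$ |

## 5. Conclusion

We have shown that convexity of the cost alone makes optimal transport on a grid of fixed dimension solvable exactly in almost-linear time. The proof never compares optimal solutions on consecutive levels. Each refinement made during the iteration is paid for by the decrease that it causes in the barrier.

The subpolynomial factors are large, and the result does not bound the running time of the first-order methods of [15]. It would be interesting to know whether the refinement rule (3.6) remains effective with a simpler solver.

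## Appendix A. The proof of Lemma 3.1

We use two standard facts about compact convex sets symmetric about the origin. The first is that, for $S\subset\mathbb R^d$ and $t\ge1$,
$$\#(\mathbb Z^d\cap tS)\le(4t+1)^d\,\#(\mathbb Z^d\cap S).\tag{A.1}$$
Indeed, $tS$ is covered by at most $(4t+1)^d$ translates of $S/2$. Differences of lattice points in one translate lie in $S$.

The second is that, for bodies $S\subset S'$ of the same dimension $k\ge1$,
$$S'\subset k\,\frac{|S'|}{|S|}\,S.\tag{A.2}$$
To see this, let $u\in\partial S$ and $tu\in S'$. Take the central section of $S$ parallel to a supporting hyperplane at $u$. By Brunn's theorem it is the largest such section. The double cone over it with apexes $\pm tu$ thus has volume at least $t|S|/k$, and it lies in $S'$.

**(1)** In Gram–Schmidt coordinates, the greedy choice of basis gives $|t_i|\le1+\sum_{i'>i}|t_{i'}|$ for every vector $\sum t_ib_i$ of the generating set. Hence $|t_i|\le2^d$. So $A,B,D$ lie in lattice translates of $2^d\Pi P$, and
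$$K^+\subset(v_0,f(v_0))+(2^d+1)P,\qquad\mathcal M_p\subset(2^d+1)P.$$
Thus $|\mathcal M_p|/|E|=O(M^{d+1})<\Gamma^\nu$, which bounds the rank.

There are $O(M^d)$ cells and $O(M)$ heights, hence $O(\nu M^{2d+1})\le M^{2d+2}$ links. All footprints lie in $x_0+y_0+O(1)\Pi P$. The remaining bounds follow from (A.1) and $\|b_i\|_\infty\le2N$.

**(2)** For $x\in I$ and $y\in J$, the point $(y-x,f(y-x)+\theta)$ lies in $\hat p+2E\subset\operatorname{conv}\hat D$. The inequality follows from convexity of $c$.

**(3)** Let $\theta$ be the largest element of $(\tau/M)\mathbb Z$ not exceeding $c(y-x)-f(y-x)$. Then $\hat p-(y-x,c(y-x))\in2E$. Hence $\hat p\in K+3E$ and $\mathcal M_p\supset4^\nu E$, so $p$ is a link of rank zero.

Suppose $r$ covers $p$. Then $2E\subset\lambda_0\mathcal M_r$, and
$$y_p-y_r=x_p-x_r+\Pi(\hat p-\hat r)\in2\lambda_0\Pi\mathcal M_r.$$
With (3.3), this gives $x\in A_r$, $y\in B_r$ and $y-x\in D_r$.

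**(4)** Let primes refer to the child. Its basis vectors lie in $3\lambda_0\Pi\mathcal M_r$, so
$$\Pi P'\subset3d\lambda_0\Pi\mathcal M_r.\tag{A.3}$$
Since $x_r+y_r$ is a lattice point, $\#Z_r=\#(\mathbb Z^d\cap\frac12\Pi\mathcal M_r)$. Now apply (A.1), with $\lambda_0=2^{O(\nu)}$.

**(5)** If $\dim P=0$, the only link is safe and there are no children. Otherwise let $r$ be unsafe. Separate a point of $\hat r+2E$ from $K$ by a linear functional $\psi$ with $\max_E\psi=1$. Then $|\psi|\le4^\nu+5$ on $\mathcal M_r$.

On one generator of the parallelepiped $E$ we have $|\psi|\ge1/(d+1)$. Integrating along that generator, and using $\mathcal M_r\subset(2^d+1)P$, we obtain
$$|\mathcal M_r|=O(4^\nu/M)\,|P|.\tag{A.4}$$

The span of the basis cannot grow in a child, and $\tau'\le\tau$. So $\dim P'\le\dim P$. Suppose the dimensions are equal. We claim that $|P'|\le2^{O(\nu)}|\mathcal M_r|$. If $\tau=0$, this follows from (A.3).

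If $\tau>0$, let $2t$ be the length of the vertical chord of $\mathcal M_r$ through the origin. The supporting hyperplanes at the ends of this chord can be taken parallel, and they are not vertical. They show that $\tau'\le6\lambda_0t$. The length of the vertical chords is a concave function on $\Pi\mathcal M_r$, so
$$|\mathcal M_r|\ge\frac{2t}{k+1}\operatorname{vol}_k(\Pi\mathcal M_r).$$
Since $|P'|=2\tau'\operatorname{vol}_k(\Pi P')$, the claim again follows from (A.3).

By (A.4), $|P'|\le M^{-1/2}|P|$ whenever the dimension is unchanged. Every frame satisfies $n^{-O(1)}\le|P|\le n^{O(1)}$, because the $b_i$ are integer vectors and a positive $\tau$ has a polynomially bounded denominator. Each dimension therefore persists for $O(\log n/\log M)=O(\nu)$ levels.

**(6)** The basis is found in $d$ scans. The function $f$ solves a linear program in $d+2$ variables, which takes linear time [19].

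The $b_i$ generate a sublattice of index at most $V(Q)$ in the lattice of integer points of their span. Its Hermite normal form gives coset representatives. From these we list the $O(V(Q))$ lattice points of $x_0+y_0+O(1)\Pi P$.

The polytopes $K$, $K^+$, $\mathcal M_p$ and their projections have fixed dimension and $M^{O(1)}$ vertices and facets. Their volumes and inclusions can be computed in time $M^{O(1)}$. Footprints and children are then found by membership tests on lists of length $O(V(Q))$. ∎

## Appendix B. Arithmetic precision

All arc costs are rationals with $O(\log n)$ bits. The moves are powers of two between $2^{-\operatorname{polylog}n}$ and $2^{\operatorname{polylog}n}$. The potential of a cell is a dyadic number plus one fixed rational offset. So all potentials and slacks can be stored exactly with $\operatorname{polylog}n$ bits.

The weights, the capacities and $\Lambda/\bar G$ are evaluated with relative error at most $1/n$, and the same rounded capacities are used in (3.7). The proofs leave room for this error:

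- Lemma 4.6 allows twice the threshold in (3.6).
- Lemma 4.5 has a spare factor of two in $\Xi\ge2a/\delta$.
- The proof of Theorem 4.7 obtains the ratio $1/3$ where $1/4$ is needed, and the logarithmic error $0.12\kappa$ where a relative error of $\kappa/6$ is allowed.

The functions $\Psi$ and $\Phi$ are never evaluated.
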